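# The price of using $L^p$-quantiles as vehicles in extremal regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Extreme $L^p$-quantiles are used as vehicles: they are extrapolated along a power law, then converted into quantiles or expectiles. The existing theory assumes that the quantiles themselves are close to a power law. We assume this, with second-order parameter $\rho<0$, only for the upper partial moment that defines the conditional $L^p$-quantile. Under a Lipschitz condition in the covariate, and for known $p$ and $\rho$, we find the minimax rate for tail conditional $L^r$-quantiles, logarithms included. At levels where extrapolation is useful and consistent, conversion to an order $r\ge p$ is free, while conversion to $r<p$ has an explicit price. For quantiles, this price is negligible at all such levels beyond the optimal local sample if and only if $p\le 1+2|\rho|$. For $1<r<p$, on a range of levels, a new spliced estimator improves polynomially on the rates of both kernel estimation and power-law extrapolation. At lower levels, under a finite variance condition, the kernel estimator is rate-optimal, uniformly as $r\downarrow1$.

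## 1 Introduction

The $L^p$-quantile of level $\alpha$, introduced by Chen [3], is the location parameter associated with the loss $|\alpha-\mathbb 1_{\{y\le0\}}||y|^p$. It is the quantile when $p=1$ and the expectile when $p=2$. For a heavy-tailed distribution with tail index $\gamma$, the $L^p$-quantiles of all orders $p<1+1/\gamma$ are asymptotically proportional as $\alpha\to1$. Daouia, Girard and Stupfler [5] turned this into a method: estimate an $L^p$-quantile of convenient order, extrapolate it as in Weissman [18], and convert it into the risk measure of interest.

Girard, Stupfler and Usseglio-Carleve [9] brought this method to kernel regression, extending work on quantiles [4] and expectiles [10]. They prove limit theorems at intermediate levels, at extreme levels and for the tail index, and their simulations support a choice of $p\in(1,2)$. Later developments include bias reduction [16] and dependent data [6].

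The extrapolation results of these papers rest on a second-order condition on the ordinary quantile function. Yet only the vehicle is extrapolated, and it is built from an average over the tail, which can be much closer to a power law than the tail itself. We ask whether the rates of [9] can be improved, and how far the second-order condition can be moved from the quantile to the vehicle without slowing them.

We answer both questions with matching upper and lower bounds, in a Lipschitz regression model where the power law is assumed at order $p$ and the target has order $r$. The case $p=1$ gives the limits of what can be achieved under a classical tail assumption. For $p>r$ a new term appears, and we determine exactly when it matters. When $1<r<p$, we attain it by taking the broad shape of the tail from extrapolation and its fine structure near the target from the data.

The closest lower bounds we know are unconditional and correspond to $p=1$: see Hall and Welsh [11] and Drees [7] for the tail index, and Novak [13] for extreme quantiles. We borrow Pareto change-point alternatives from this literature [1, 2], and our tail index estimator is a smoothed version of the exceedance ratio of [2]. The exponent $r/p$ in Proposition 1 is of the classical type found in convexity theorems for Riesz means and in Tauberian remainder theory [8, 15]. Splicing an empirical distribution with a Pareto tail was used for means by Peng [14]. Here the splice is smooth, narrow, and placed far above the fitting threshold. To our knowledge, the rates for $r<p$ and the transition as $r\downarrow1$ are new.

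Section 2 sets up the notation, Section 3 states the results, and Section 4 works out two examples. All theorems are proved in the Appendix.

## 2 Conditional $L^r$-quantiles and their kernel estimator

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)\in\mathbb R^d\times[0,\infty)$, with $d\ge1$. Fix $\mathbf x\in\mathbb R^d$ and write $\bar F(z|\mathbf x)=\mathbb P(Y>z|\mathbf X=\mathbf x)$. With $t_+^k=t^k\mathbb 1_{\{t>0\}}$, define for $r\ge1$ and $y>0$
$$S_r(y)=\mathbb E\big[(Y/y-1)_+^{r-1}\,\big|\,\mathbf X=\mathbf x\big],\qquad N_r(y)=\mathbb E\big[(1-Y/y)^{r-1}\mathbb 1_{\{Y\le y\}}\,\big|\,\mathbf X=\mathbf x\big].$$
The conditional $L^r$-quantile of level $1-u$ is $q^{(r)}(1-u|\mathbf x)=Q_u[S_r,N_r]$, where
$$Q_u[S,N]=\inf\{y>0:(1-u)S(y)\le uN(y)\}.$$
If $\bar F(z|\mathbf x)=cz^{-\xi}$ for $z\ge y$, then $S_r(y)=ck_r(\xi)y^{-\xi}$, where $k_r(\xi)=\xi B(r,\xi-r+1)$ and $B$ is the Beta function.

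For a kernel $K$ and a bandwidth $h$, put
$$\hat{\mathbb E}_h f(Y)=\frac{\sum_i f(Y_i)K((\mathbf x-\mathbf X_i)/h)}{\sum_iK((\mathbf x-\mathbf X_i)/h)}.$$
Replacing conditional expectations by $\hat{\mathbb E}_h$ gives $\hat S_{r,h}$ and $\hat N_{r,h}$. The *direct estimator* of [9] is $Q_u[\hat S_{r,h},\hat N_{r,h}]$. Estimators are set to 1 whenever their definition fails.

## 3 Main results

Fix $0<\gamma_-<\gamma_+$, $\rho<0$, $M\ge2$ and $p\in[1,1+1/\gamma_+)$. The first assumption is in force throughout.

$(\mathcal K)$ The kernel $K$ is a bounded density supported in the unit ball. The covariate has a fixed density, bounded away from 0 and $\infty$ on a ball $V$ centred at $\mathbf x$.

Let $\mathcal P_p$ be the class of distributions satisfying the next two conditions.

$(\mathcal H_p)$ There are $\gamma=\gamma(\mathbf x)\in[\gamma_-,\gamma_+]$ and $c\in[1/M,M]$ such that, with $\xi=1/\gamma$,
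$$\forall y\ge1,\qquad\left|\frac{S_p(y)}{ck_p(\xi)y^{-\xi}}-1\right|\le My^{\rho\xi}.$$

$(\mathcal O)$ For all $\mathbf x',\mathbf x''\in V$ and $z\ge0$,
$$|\log\bar F(z|\mathbf x')-\log\bar F(z|\mathbf x'')|\le M\|\mathbf x'-\mathbf x''\|\log(e+z).$$

As in [9], the tail condition is imposed at $\mathbf x$ only. On $\mathcal P_p$, the oscillations $\omega_h^{(1)}$ and $\omega_h^{(2)}$ of [9] are $O(h)$. The second-order condition of [9], with an auxiliary function that is $O(t^\rho)$, implies $(\mathcal H_1)$ for some $M$. The following result compares the orders and relates $(\mathcal H_p)$ to the $L^p$-quantile function.

**Proposition 1** (i) Let $1\le r<1+1/\gamma_+$. As $u\to0$,
$$\sup_{\mathcal P_p}\left|\frac{S_r(u^{-\gamma})}{ck_r(\xi)u}-1\right|\asymp u^{|\rho|\min(1,r/p)}.$$

(ii) Assume that $|\rho|\le\gamma_-$ and $\gamma_+<1$. Up to a uniform change of the constant in the remainder, $(\mathcal H_p)$ is equivalent to
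$$\forall u\in(0,1/2],\qquad\left|\frac{q^{(p)}(1-u|\mathbf x)}{(ck_p(\xi)/u)^{\gamma}}-1\right|\le M'u^{|\rho|}.\tag{1}$$

Thus $(\mathcal H_p)$ weakens as $p$ grows. In the setting of (ii), the theorems below also hold with (1) in place of $(\mathcal H_p)$, provided $M'$ is large enough.

**Remark 1** Rounded data show that the weakening is substantial. Round a standard Pareto variable to the nearest integer. With $\{z\}$ denoting the fractional part,
$$\bar F(z)=z^{-\xi}+\xi z^{-\xi-1}(\{z\}-1/2)+O(z^{-\xi-2}),$$
so $(\mathcal H_1)$ requires $|\rho|\le\gamma$. Now let $1<p\le2$ and use
$$S_p(y)=(p-1)y^{1-p}\int_y^\infty(z-y)^{p-2}\bar F(z)\,dz.$$
The oscillating term contributes $O(y^{-\xi-p})$. This is immediate on $[y,y+1]$. Beyond $y+1$, it holds because $(z-y)^{p-2}z^{-\xi-1}$ decreases and $\{z\}-1/2$ has a bounded primitive. Hence $(\mathcal H_p)$ holds with $|\rho|=p\gamma$. See [12] for the effect of lattice data on the Hill estimator. □

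We call $v_n$ the *minimax rate* for a target $\vartheta_n$ if some estimator satisfies $\hat\vartheta_n/\vartheta_n-1=O_{\mathbb P}(v_n)$ uniformly on $\mathcal P_p$ and if, for some $\kappa>0$ and all large $n$,
$$\inf_{\tilde\vartheta_n}\ \sup_{\mathbb P\in\mathcal P_p}\mathbb P\big(|\tilde\vartheta_n/\vartheta_n-1|\ge\kappa v_n\big)\ge1/4.\tag{2}$$
The infimum is over all estimators. Our estimators use $p$, $\rho$ and $\gamma_\pm$; we do not address adaptation or exact constants.

For a level $1-u_n\to1$, set
$$A_n=u_n^{|\rho|},\qquad s_n=s_n(u_n),\qquad\text{where } s_n(u)=\left(\frac{\log^d(1/u)}{nu}\right)^{1/(d+2)}.$$
These measure the error of the power law and the error of kernel smoothing. Let $u_n^*$ be the unique solution in $(0,1)$ of $s_n(u)=u^{|\rho|}$, and put
$$\delta_n=(u_n^*)^{|\rho|}\asymp\left(\frac{\log^dn}{n}\right)^{|\rho|/(1+(d+2)|\rho|)},\qquad h_n^*=\frac{\delta_n}{\log(1/u_n^*)}.$$

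### 3.1 Levels below the extrapolation threshold

In our first theorem the order of the target may depend on $n$.

**Theorem 1** Let $u_n\to0$ with $u_n\ge u_n^*$, and let $r=r_n\in[1,r_0]$, where $r_0<1+1/(2\gamma_+)$. The minimax rate for $q^{(r)}(1-u_n|\mathbf x)$ on $\mathcal P_p$ is
$$\min\left\{A_n^{1/p},\ \frac{s_n}{1-A_n^{r-1}}\right\},$$
the second term being infinite when $r=1$. It is attained by the direct estimator with bandwidth $s_n/\log(1/u_n)$.

The rate is $s_n$ for every fixed $r>1$, and $A_n^{1/p}$ for $r=1$. Even when $p=1$, an $L^r$-quantile can therefore be polynomially easier to estimate than the quantile of the same level, and no conversion can pass this gain on to the quantile. The whole gain is obtained as soon as $(r-1)\log(1/u_n)$ stays away from zero.

### 3.2 Levels above the extrapolation threshold

Now let $u_n\le u_n^*$, and define
$$w_n=\delta_n\big(1+\log(u_n^*/u_n)\big).$$
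This is the form of the rate in Theorem 2 of [9], for extrapolation from level $1-u_n^*$ with initial accuracy $\delta_n$.

To construct our estimators, split the sample into three parts of size $\lfloor n/3\rfloor$. On the first, compute the direct estimator $\hat y$ of the quantile of level $1-u_n^*$, with bandwidth $h_n^*$. Fix a smooth nonzero function $\psi_0\ge0$ with compact support in $(0,1)$, and let $\Psi(\zeta)=\int\psi_0(t-1)\zeta t^{-\zeta-1}dt$. On the second part, compute
$$\hat T_j=\hat{\mathbb E}_{h_n^*}\psi_0\Big(\frac{Y}{j\hat y}-1\Big)\quad(j=1,2),\qquad\hat\xi=\log_2\frac{\hat T_1}{\hat T_2},\qquad\hat c=\frac{\hat T_1\hat y^{\hat\xi}}{\Psi(\hat\xi)},\tag{3}$$
with $\hat\xi$ projected onto $[1/\gamma_+,1/\gamma_-]$. On the same part, compute $\hat N=\hat N_{r,h_n^*}$. The *indirect estimator* is
$$\check q=Q_{u_n}[\check S,\hat N],\qquad\check S(y)=\hat c\,k_r(\hat\xi)y^{-\hat\xi}.$$

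When $1<r<p$ we need a further estimator. Set
$$\theta=\frac{(d+2)(r-1)+1}{(d+2)(p-1)+1},\qquad\ell_n=\Big(\frac{A_n}{s_n}\Big)^{\frac{d+2}{(d+2)(p-1)+1}},\qquad h_n=\frac{A_n\ell_n^{1-p}}{\log(1/u_n)}.$$
Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1/4]$ and to 0 on $[1/2,\infty)$. Put $W(z)=\chi_0((z/\check q-1)/\ell_n)$. Using the third part of the sample, define
$$\tilde S(y)=\hat{\mathbb E}_{h_n}\big[(Y/y-1)_+^{r-1}W(Y)\big]+\int(z/y-1)_+^{r-1}(1-W(z))\,\hat c\,\hat\xi z^{-\hat\xi-1}dz.\tag{4}$$
The *spliced estimator* is $\tilde q=Q_{u_n}[\tilde S,\hat N]$.

**Theorem 2** Fix $r\in[1,1+1/\gamma_+)$. Let $u_n\le u_n^*$ be such that $w_n\to0$. The minimax rate for $q^{(r)}(1-u_n|\mathbf x)$ on $\mathcal P_p$ is $w_n+\pi_n$, where
$$\pi_n=\begin{cases}0&\text{if }r\ge p,\\[2pt] \min\{s_n^{1-\theta}A_n^{\theta},\ A_n^{r/p}\}&\text{if }1<r<p,\\[2pt] A_n^{1/p}&\text{if }1=r<p.\end{cases}$$
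It is attained by $\tilde q$ when $1<r<p$ and $\max\{w_n,s_n^{1-\theta}A_n^\theta\}\le A_n^{r/p}$, and by $\check q$ otherwise.

The term $\pi_n$ is the price of assuming the power law at order $p$ only. To see the role of splicing, take any $1<r<p$ and $u_n=(u_n^*)^t$ with $t>1$ close to 1. Then $w_n+\pi_n$ is polynomially smaller than the kernel rate $s_n$. It is also polynomially smaller than $A_n^{r/p}$, which by Proposition 1 is the worst-case error of the power law for $S_r$ even when $c$ and $\gamma$ are known.

We can now say exactly when the price is negligible.

**Corollary 1** Consider sequences $(u_n)$ as in Theorem 2.

(i) Let $r=1<p$. Then $\pi_n=O(w_n)$ for all sequences with $n(h_n^*)^du_n=O(1)$ if and only if $p\le1+2|\rho|$.

(ii) Let $r=1<p$ and $u_n=1/n$. Then $\pi_n=O(w_n)$ if and only if $p\le1+(d+2)|\rho|$.

(iii) Let $1<r<p$. Then $\pi_n=O(w_n)$ for all sequences if and only if
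$$p\le r+|\rho|\{(d+2)(r-1)+1\}.$$

The levels in (i) are those with a bounded expected number of exceedances in the optimal kernel window, which corresponds to the extreme regime of [9]. If $|\rho|<1/2$, the orders that carry all these quantiles without loss lie strictly below 2.

### 3.3 Estimation of the conditional tail index

The tail index pays no price at all.

**Theorem 3** For every $p\in[1,1+1/\gamma_+)$, the minimax rate for $\gamma(\mathbf x)$ on $\mathcal P_p$ is $\delta_n$. It is attained by $1/\hat\xi$.

For comparison, suppose that the oscillation $\omega^{(1)}_h$ in [9] has exact order $h$, and that the auxiliary function there has exact order $t^\rho$. The bias conditions of that paper then force its standard deviation $\sigma_n$ to be at least of order $\delta_n$. Theorem 3 shows that no estimator can pass this barrier uniformly, even on $\mathcal P_1$. It also shows that the barrier is reached under $(\mathcal H_p)$, without the restriction $p<1+1/(2\gamma)$ of [9].

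## 4 Two examples

**The simulation design of [9].** There $d=1$, $\gamma(x)\in[0.3,0.5]$ and $u_n=1/n$, and (1) holds with $|\rho|=0.3$. Suppose that this is all one is prepared to assume about the shape of the tail. By Corollary 1(ii), the quantile can be recovered at the full rate exactly when $p\le1.9$. The order $p=1.7$ used in [9] qualifies, and the expectile does not.

**All regimes at once.** Take $d=1$, $\gamma_+<1$, $\rho=-1/4$, $p=2$, $r=5/4$ and $u_n=n^{-t}$. Up to logarithms, the minimax rate is $n^{-E(t)}$, with $E$ as follows.

| Level | $E(t)$ | Optimal estimator |
|---|---|---|
| $0<t<4/7$ | $(1-t)/3$ | direct |
| $4/7<t<4/5$ | $(12-5t)/64$ | spliced |
| $4/5<t<32/35$ | $5t/32$ | indirect |
| $t>32/35$ | $1/7$ | indirect |

The hardest polynomial level is $t=4/5$, with exponent $1/8$; more extreme levels are easier. At $t=2/3$ the exponent is $13/96$, against $1/9$ for $s_n$ and $5/48$ for $A_n^{r/p}$.

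## 5 Appendix

We drop the index $n$ and the conditioning on $\mathbf X=\mathbf x$, and write $u_*,h_*$ for $u_n^*,h_n^*$. Put
$$a=r-1,\quad D=d+2,\quad\lambda=\log(1/u),\quad\Delta=A^{1/p},\quad R=S_r/N_r,\quad q=q^{(r)}(1-u|\mathbf x).$$
Fix an integer $m>p$. The positive constants $C$ and $\kappa$ may change from line to line. All bounds are for large $n$ and are uniform on $\mathcal P_p$. They are also uniform in deterministic $y\asymp u^{-\gamma}$, for which $y^{-\xi}\asymp u$ and $y^{\rho\xi}\asymp A$.

### 5.1 Preliminary results

With $F=1-\bar F$, we have
$$S_r(y)=\int\bar F(yt)\,d(t-1)_+^a,\qquad N_r(y)=\int_{[0,1]}F(y(1-t))\,dt_+^a.\tag{5}$$
For $a=0$ the two Stieltjes measures are unit point masses. Since $\bar F(z)\le S_p(z/2)$, we also have $\bar F(z)\le C(e+z)^{-\xi}$. Condition $(\mathcal O)$ then gives, for $\|\mathbf x'-\mathbf x\|\le h$ and small $h$,
$$|\bar F(z|\mathbf x')-\bar F(z)|\le Ch(e+z)^{-\xi+Mh}\log(e+z).\tag{6}$$

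For $y\ge2$, define a signed measure on $[1/2,\infty)$ by
$$\mu_y(dt)=y^\xi\,\mathbb P(Y/y\in dt)-c\xi t^{-\xi-1}dt.$$

**Lemma 1** Let $\psi$ be smooth and supported in $[v_0,1]$. Assume either $v_0=-1$ and $0<\ell\le1/2$, or $v_0>0$ and $\ell>0$. Then
$$\left|\int\psi\Big(\frac{t-1}{\ell}\Big)\mu_y(dt)\right|\le Cy^{\rho\xi}\ell^{1-p}(1+\ell)^{p-1-\xi},$$
where $C$ depends on $\psi$ only through $v_0$ and its $C^m$ norm.

*Proof* For $v\ge1/2$, condition $(\mathcal H_p)$ yields
$$\left|\int(t-v)_+^{p-1}\mu_y(dt)\right|=v^{p-1}\big|y^\xi S_p(yv)-ck_p(\xi)v^{-\xi}\big|\le Cy^{\rho\xi}v^{p-1-\xi}.\tag{7}$$
Consider the fractional derivative
$$\omega(v)=\frac1{\Gamma(p)\Gamma(m-p)}\int(v-z)_+^{m-p-1}\psi^{(m)}(z)\,dz.$$
It vanishes for $v<v_0$ and is bounded on $[v_0,2]$. For $v\ge2$, integrating by parts $m$ times gives $|\omega(v)|\le Cv^{-p-1}$. Thus $\int|\omega|\le C$.

The Beta integral and Taylor's formula give $\psi(t)=\int\omega(v)(t-v)_+^{p-1}dv$. Therefore
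$$\psi\Big(\frac{t-1}\ell\Big)=\ell^{1-p}\int\omega(v)(t-1-\ell v)_+^{p-1}dv.$$
On the support of $\omega$ we have $1+\ell v\ge\max\{1/2,\kappa(1+\ell)\}$. Since $p-1<\xi$, Fubini's theorem applies, and (7) gives the result. □

A *cut-off* is a smooth function $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/8]$ and to 0 on $[1,\infty)$. We write
$$f_\ell(t)=(t-1)_+^a\,\chi((t-1)/\ell).$$
Constants depend on $\chi$ only through its $C^m$ norm.

**Lemma 2** Let $u\to0$ and $y\asymp u^{-\gamma}$, and fix $r\in[1,1+1/\gamma_+)$.

(i) For $\Delta\le\ell\le1$, $\mathbb P(1<Y/y\le1+\ell)\le Cu\ell$. For $C\Delta\le\ell\le1$, $\mathbb P(1+\ell/2<Y/y\le1+\ell)\ge\kappa u\ell$.

(ii) If $r<p$ and $0<\ell\le1$, then $\big|\int((t-1)_+^a-f_\ell(t))\,\mu_y(dt)\big|\le CA\ell^{r-p}$.

(iii) $S_r(y)=ck_r(\xi)y^{-\xi}\big(1+O(A^{\min(1,r/p)})\big)$.

*Proof* (i) For $\ell\le1/4$, apply Lemma 1 at scale $2\ell$ to a smooth majorant of $\mathbb 1_{[0,1/2]}$. This bounds the first probability by $Cu(\ell+A\ell^{1-p})\le Cu\ell$. For $\ell>1/4$, use $\bar F(y)\le Cu$. A nonzero smooth function between 0 and $\mathbb 1_{(1/2,1]}$ bounds the second probability below by $u(\kappa\ell-CA\ell^{1-p})$, which suffices.

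(ii) The function $\psi(v)=v_+^a(\chi(v)-\chi(2v))$ is smooth and supported in $[1/16,1]$. It satisfies $f_L(t)-f_{L/2}(t)=L^a\psi((t-1)/L)$. By telescoping, dominated convergence and Lemma 1, the integral in (ii) is at most
$$CA\sum_{j\ge1}(2^j\ell)^{r-p}(1+2^j\ell)^{p-1-\xi}\tag{8}$$
in absolute value. For $r<p$, this is $O(A\ell^{r-p})$.

(iii) For $r<p$, take $\ell=\Delta$ in (ii), and note that $|\int f_\Delta\,d\mu_y|\le C\Delta^r$ by (i). For $r>p$, the bound (8) still holds and is $O(A)$ uniformly in $\ell$, because $r-1<\xi$; let $\ell\to0$. For $r=p$, use $(\mathcal H_p)$. □

Part (iii) for $r=1$, together with (5), gives
$$S_r(y)=ck_r(\xi)y^{-\xi}(1+O(\Delta)),\qquad N_r(y)\asymp1,\qquad q\asymp u^{-\gamma},\tag{9}$$
uniformly for $r$ in compact subsets of $[1,1+1/\gamma_+)$.

**Lemma 3** Let $u\to0$ and $y\asymp u^{-\gamma}$.

(i) If $h\to0$ and $nh^d\to\infty$, then $\hat N_{r,h}(y)-N_r(y)=O_{\mathbb P}(h+(nh^d)^{-1/2})$, uniformly in $r$.

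(ii) If $s\to0$ and $h=s/\lambda$, then $\hat{\mathbb E}_hf(Y/y)-\mathbb Ef(Y/y)=O_{\mathbb P}(us)$. This holds for smooth $f$ with compact support in $(1,\infty)$, and uniformly for $f(t)=(t-1)_+^a$ with $0\le a\le a_0<1/(2\gamma_+)$.

(iii) If $\Delta\le\ell\le1$, $b:=s\ell^{1/D}\le\Delta$ and $h=b/\lambda$, then
$$\hat{\mathbb E}_hf_\ell(Y/y)-\mathbb Ef_\ell(Y/y)=O_{\mathbb P}(ub\ell^a).$$

*Proof* When $nh^d\to\infty$, the denominator of $\hat{\mathbb E}_h$ exceeds $\kappa nh^d$ with probability tending to 1. Centre $f=f(Y/y)$ at its kernel-weighted population mean and apply Chebyshev's inequality. The estimation error is then at most
$$\sup_{\mathbf x'}\big|\mathbb E[f|\mathbf x']-\mathbb E[f|\mathbf x]\big|+O_{\mathbb P}\Big(\Big\{\frac{\sup_{\mathbf x'}\mathbb E[f^2|\mathbf x']}{nh^d}\Big\}^{1/2}\Big),$$
the suprema being over $\|\mathbf x'-\mathbf x\|\le h$.

In (i), the function is bounded by 1, and the bias is $O(h)$ by (5) and (6).

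In (ii), integration by parts and (6) give a bias $O(uh\lambda)$ and a second moment $O(u)$. The integrals involved are uniformly bounded because $2a_0<1/\gamma_+$. Moreover, $nh^du=s^{-2}$.

In (iii), $f_\ell$ is supported in $[1,1+\ell]$ and has total variation $O(\ell^a)$, so the bias is $O(ub\ell^a)$. By Lemma 2(i) and (6), the second moment is at most $C\ell^{2a}u(\ell+b)\le Cu\ell^{2a+1}$. Finally, $nh^du=\ell/b^2\ge1/\Delta\to\infty$. □

**Lemma 4** One has $\hat\xi-\xi=O_{\mathbb P}(\delta)$. If $u\le u_*$, $w\to0$ and $y\asymp u^{-\gamma}$, then $\hat cy^{-\hat\xi}=cy^{-\xi}(1+O_{\mathbb P}(w))$.

*Proof* Apply (9) and Lemma 3(ii), with $a=0$ and $u=u_*$, at a small and a large multiple of $u_*^{-\gamma}$. This shows that $\hat y\asymp u_*^{-\gamma}$ with probability tending to 1. Conditionally on such a value of $\hat y$, Lemmas 1 and 3(ii) give
$$\hat T_j=c(j\hat y)^{-\xi}\Psi(\xi)(1+O_{\mathbb P}(\delta)).$$
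The first claim follows. For the second, write $\hat cy^{-\hat\xi}=\hat T_1(y/\hat y)^{-\hat\xi}/\Psi(\hat\xi)$ and use $|\log(y/\hat y)|\le C(1+\log(u_*/u))$. □

We turn to lower bounds, using the two-point method [17, Chapter 2]. Call $v\to0$ *unavoidable* if, for all large $n$, there are two laws in $\mathcal P_p$ whose targets differ by a factor of at least $1+\kappa v$ and whose $n$-samples are within total variation distance $1/2$. This implies (2), since the events that an estimator has relative error below $\kappa v/3$ for each of the two targets are disjoint. The total variation distance is at most $(n\,\mathrm{KL}/2)^{1/2}$, where KL is the Kullback–Leibler divergence for one observation, and KL is at most the chi-square divergence.

Fix $\gamma=1/\xi\in(\gamma_-,\gamma_+)$. Under $\mathbb P_0$, let $Y$ be independent of $\mathbf X$, with $\bar F_0(z)=z^{-\xi}$ for $z\ge1$. By (5), $\log R_0(y)$ is a Lipschitz function of $\log y$ for $y\ge2$. Below, $\eta>0$ is a sufficiently small constant.

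**Lemma 5** Let $\phi$ be continuous and supported in $[-1/2,1/2]$, with $\int v^j\phi(v)dv=0$ for $0\le j<m$. Let $y\ge2$ and $0<\ell\le1$. If the survival function is
$$\bar F_0(z)+\beta y^{-\xi}\phi\big((z/y-1)/\ell\big),$$
then, for all $t\ge1$,
$$\left|\frac{S_p(t)}{k_p(\xi)t^{-\xi}}-1\right|\le C\|\phi\|_\infty|\beta|\,\ell^{p-1}\mathbb 1_{\{t\le2y\}}.$$

*Proof* This is clear for $p=1$. For $p>1$, (5) gives
$$S_p(t)-k_p(\xi)t^{-\xi}=\beta y^{-\xi}\Big(\frac{\ell y}t\Big)^{p-1}J\Big(\frac{t/y-1}\ell\Big),\qquad J(v)=(p-1)\int(z-v)_+^{p-2}\phi(z)\,dz.$$
The function $J$ vanishes for $v\ge1/2$ and is $O(\|\phi\|_\infty)$ on $[-1,1/2]$. For $v<-1$, Taylor's formula and the vanishing moments give $|J(v)|\le C\|\phi\|_\infty|v|^{p-2-m}$. To conclude, note that $(t/y)^{\xi-p+1}\le C$ for $t\le2y$. □

In particular, for $y\asymp u^{-\gamma}$, condition $(\mathcal H_p)$ holds if $\|\phi\|_\infty|\beta|\ell^{p-1}$ is a small multiple of $A$.

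We shall localize a perturbation $H$ of a survival function $\bar G$ by setting
$$\bar F(z|\mathbf x')=\bar G(z)+(1-\lambda\|\mathbf x'-\mathbf x\|/b)_+H(z),\qquad b\to0.\tag{10}$$
Suppose that $H$ is supported in $[y/4,4y]$ and that $|H|\le C\eta b\,\bar G$. On this interval, the Lipschitz constant of $\log\bar F(z|\cdot)$ is at most $C\eta\lambda\le C\eta\log z$, so $(\mathcal O)$ holds. The chi-square divergence from the unperturbed law is at most
$$C(b/\lambda)^d\int H'(z)^2/|\bar G'(z)|\,dz.\tag{11}$$

**Lemma 6** Fix $r\in(1,1+1/\gamma_+)$ and let $u\to0$. If $0<\ell\le1$ and
$$0<b\le\min\{\ell,\ A\ell^{1-p},\ s\ell^{1/D}\},$$
then $b\ell^{a}$ is unavoidable for $q$.

*Proof* On $C_c^\infty(-1/2,1/2)$, the functional $\phi\mapsto\int\phi(v)\,dv_+^a$ is linearly independent of the moments: it is nonzero, and it vanishes on functions supported in $(-1/2,0)$. Hence there is a smooth $\phi$ as in Lemma 5 with $\int\phi(v)\,dv_+^a=1$.

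Let $y$ be the value of the target under $\mathbb P_0$. Note that $b\le\Delta\to0$, and define $\mathbb P_1$ by (10), with
$$\bar G=\bar F_0,\qquad H(z)=\eta by^{-\xi}\phi\big((z/y-1)/\ell\big).$$
Since $b\le\ell$, the conditional densities lie between $1/2$ and $3/2$ times the Pareto density. Since $b\ell^{p-1}\le A$, Lemma 5 gives $\mathbb P_1\in\mathcal P_p$. By (11),
$$n\,\mathrm{KL}\le Cn(b/\lambda)^d\eta^2ub^2/\ell=C\eta^2b^D/(s^D\ell)\le C\eta^2.$$

By (5), the perturbation increases $S_r(y)$ by $\eta b\ell^ay^{-\xi}$ and changes $N_r(y)$ by $O(\eta b\ell^au)$. Therefore
$$R_1(y)\ge(1+\kappa\eta b\ell^a)\,\frac u{1-u}.$$
The integrands defining $S_r$ and $N_r$ are monotone in $y$. Their increments under $\mathbb P_1$ are thus at most $3/2$ times those under $\mathbb P_0$, and $\log R_1$ is uniformly Lipschitz on $[y,2y]$ in the logarithmic scale. Hence $q_1\ge y(1+\kappa\eta b\ell^a)$. □

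**Lemma 7** Let $u\to0$, and let $r$ vary in a compact subset of $[1,1+1/\gamma_+)$. With $b=\min(s,A)$, the sequence $v=\min\{\Delta,b/(1-A^a)\}$ is unavoidable for $q$.

*Proof* We first open a gap in the Pareto law. Let $\ell=\eta\Delta$ and $0<c_0<1/4$. Define $\phi$ to be zero on $(-\infty,0]$, with
$$\phi'(t)=\xi(1+\ell t)^{-\xi-1}\mathbb 1_{[0,c_0]}(t)-P(t)\mathbb 1_{[1/4,1/2]}(t).$$
Here $P$ is the polynomial of degree at most $m$ for which $\int t^j\phi'(t)dt=0$ for $0\le j\le m$. Inverting a fixed Gram matrix shows that $|P|\le Cc_0$ on $[1/4,1/2]$. The function $\phi$ is uniformly bounded and satisfies the assumptions of Lemma 5.

For a small fixed $c_0$,
$$\bar G(z)=\bar F_0(z)+\ell y^{-\xi}\phi\big((z/y-1)/\ell\big)$$
is a survival function. Its density is at most twice the Pareto density and vanishes on $I=[y,y(1+c_0\ell)]$.

Let $z_0$ be the midpoint of $I$. The value $R_G(z_0)$ is continuous in $y$ and of order $y^{-\xi}$. We can therefore choose $y\asymp u^{-\gamma}$ so that $R_G(z_0)=u/(1-u)$.

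On the middle half of $I$ we claim that
$$|z(\log R_G)'(z)|\le C(1-A^a).\tag{12}$$
For $a=0$, $R_G$ is constant there. For $a>0$, there is no mass within relative distance $\ell'=c_0\ell/8$ of $z$. Hence
$$-zS_r'(z)=a\,\mathbb E\big[(Y/z)(Y/z-1)_+^{a-1}\big]\le Cua\int_{\ell'}^\infty t^{a-1}(1+t)^{-\xi}dt\le Cu(1-\ell'^a+a).$$
Splitting at $Y=z/2$ gives in the same way
$$zN_r'(z)=a\,\mathbb E\big[(Y/z)(1-Y/z)_+^{a-1}\big]\le C(1-\ell'^a+a).$$
For large $n$, $\ell'\ge A^2$ and $A\le e^{-1}$. Thus $1-\ell'^a\le2(1-A^a)$ and $a\le C(1-A^a)$, which proves (12).

Let $\phi_0\ge0$ be smooth, supported in $[1/4,4]$ and equal to 1 on $[1/2,2]$. Define $\mathbb P_\pm$ by (10), with $H(z)=\pm\eta by^{-\xi}\phi_0(z/y)$. The density changes only where $G$ is Pareto, and by a relative amount $O(\eta b)$.

By Lemma 5 and (5), the relative remainder in $S_p(t)$ is $O(\ell^p+\eta b)=O(\eta A)$ for $t\le4y$, and zero beyond. Hence $\mathbb P_\pm\in\mathcal P_p$. By (11), each satisfies $n\,\mathrm{KL}\le C\eta^2(b/s)^D\le C\eta^2$ with respect to the unperturbed law.

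On $I$, (5) gives $R_+\ge(1+\kappa\eta b)R_G$ and $R_-\le(1-\kappa\eta b)R_G$. For small $\kappa'>0$, the points $z_0e^{\pm\kappa'v}$ lie in the middle half of $I$, and (12) yields
$$R_+(z_0e^{\kappa'v})>\frac u{1-u}>R_-(z_0e^{-\kappa'v}).$$
Thus $q_+/q_-\ge e^{2\kappa'v}$. □

**Lemma 8** The sequence $\delta$ is unavoidable for $\gamma(\mathbf x)$. For fixed $r\in[1,1+1/\gamma_+)$, there is $C_0$ such that $w$ is unavoidable for $q$ whenever $u\le u_*/C_0$ and $w\to0$.

*Proof* Put $y_*=u_*^{-\gamma}$ and $\varepsilon=\eta\delta$. Define $\mathbb P_1$ by
$$\bar F_1(z|\mathbf x')=z^{-\xi}\exp\big(-[\varepsilon\log(z/y_*)-\|\mathbf x'-\mathbf x\|\log z]_+\big),\qquad z\ge1.$$
Condition $(\mathcal O)$ holds. At $\mathbf x$, the tail beyond $y_*$ is $c_1z^{-\xi_1}$, with $\xi_1=\xi+\varepsilon$ and $c_1=y_*^\varepsilon\to1$. By (5), the relative remainder in $S_p(t)$ vanishes for $t\ge y_*$. For $t<y_*$, it is at most
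$$\varepsilon\log(y_*/t)\le C\varepsilon(y_*/t)^{|\rho|\xi_1}\le C\eta\,t^{\rho\xi_1}.$$
Hence $\mathbb P_1\in\mathcal P_p$.

Let $\tau=\|\mathbf x'-\mathbf x\|$. The conditional laws under $\mathbb P_0$ and $\mathbb P_1$ coincide if $\tau\ge\varepsilon$. Otherwise they coincide up to $y_*^{\varepsilon/(\varepsilon-\tau)}\ge y_*^{1+\tau/\varepsilon}$, and beyond this point they are Pareto with exponents $\xi$ and $\xi+\varepsilon-\tau$. Their divergence is therefore at most $C\varepsilon^2u_*^{1+\tau/\varepsilon}$. Integrating over $\mathbf x'$ gives
$$n\,\mathrm{KL}\le Cn\varepsilon^2u_*\big(\varepsilon/\log(1/u_*)\big)^d=C\eta^D.$$
This proves the first claim.

For the second, $q_0\asymp u^{-\gamma}$ gives $\log(q_0/(2y_*))\ge\kappa(1+\log(u_*/u))$ once $C_0$ is large. By (5), $R_1(y)\le(y/y_*)^{-\varepsilon}R_0(y)$ for $y\ge y_*$. Therefore, for $0\le t\le\log2$,
$$\log R_1(q_0e^{-t})\le\log\frac u{1-u}+Ct-\kappa\eta w.$$
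Taking $t$ to be a small multiple of $w$ gives $q_1\le q_0e^{-t}$. □

### 5.2 Proofs of main results

**Proof of Proposition 1** (i) The upper bound is Lemma 2(iii). For the lower bound, use the perturbation $H$ of Lemma 6, without localization. Its function $\phi$ also exists for $a=0$, with normalization $\phi(0)=1$. Take $y=u^{-\gamma}$ and $b=A\ell^{1-p}$, with $\ell=\Delta$ if $r<p$ and $\ell=1$ otherwise. Then $b\le\ell$, the law belongs to $\mathcal P_p$, and the relative change in $S_r(y)$ is $\eta A\ell^{r-p}/k_r(\xi)$.

(ii) Either condition implies $S_p(y)\le Cy^{-\xi}$ for large $y$. Hence $\bar F(z)\le C(e+z)^{-\xi}$ and $\mathbb EY\le C$. Since $0\le1-N_p(y)\le\max(1,p-1)\,\mathbb EY/y$, we obtain
$$\frac{S_p(y)}{S_p(y)+N_p(y)}=S_p(y)\big(1+O(1/y)\big),\qquad 1/y\le y^{\rho\xi}.$$
Thus $(\mathcal H_p)$ is equivalent to the same expansion for the left-hand side. This function is nonincreasing, and its generalized inverse is $u\mapsto q^{(p)}(1-u|\mathbf x)$.

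Evaluating it at $(ck_p(\xi)/u)^\gamma(1\pm Cu^{|\rho|})$ gives (1) for small $u$. Conversely, evaluating (1) at $u=ck_p(\xi)y^{-\xi}(1\pm Cy^{\rho\xi})$ gives the expansion for large $y$. Enlarging the constants covers the remaining bounded ranges. □

For the upper bounds we use the points $y_\pm=qe^{\pm Tv}$, where $v\to0$ is the claimed rate and $T$ is a large constant. All our estimators have the form $Q_u[S,N]$ with $S$ nonincreasing and $N$ nondecreasing. Since $R(q)\le u/(1-u)\le R(q-)$, such an estimator lies in $[y_-,y_+]$ as soon as
$$S(y_-)/N(y_-)>R(q-)\qquad\text{and}\qquad S(y_+)/N(y_+)<R(q).\tag{13}$$
For each $T$, eventually $y_\pm\in[q/2,2q]$, so the stochastic bounds at these points do not depend on $T$.

**Proof of Theorem 1** Here $s\le A\le\Delta$, and Lemma 7 gives the lower bound.

By Lemma 3(i)–(ii), the direct estimator of $R(y_\pm)$ has relative error $O_{\mathbb P}(s)$. As $N_r$ is nondecreasing, it suffices for (13) to prove that
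$$\log\frac{S_r(y_-)}{S_r(q-)}\ge(\kappa T-C)s,\qquad\log\frac{S_r(q)}{S_r(y_+)}\ge(\kappa T-C)s.\tag{14}$$
If $v=\Delta$, this follows from (9).

Otherwise $a>0$ and $v=s/(1-A^a)$. By Tonelli's theorem, $S_r$ is locally absolutely continuous, with $-yS_r'(y)\ge a\,\mathbb E(Y/y-1)_+^{a-1}$. Apply the lower bound of Lemma 2(i) at every scale $2^{-j}\in[C\Delta,1]$. Since $1-2^{-a}\le a$,
$$-yS_r'(y)\ge\kappa ua\sum_{j\ge0:\ 2^{-j}\ge C\Delta}2^{-ja}\ge\kappa u\big(1-(C\Delta)^a\big).$$
For large $n$, $C\Delta\le A^{1/(2p)}$, and $1-A^{a/(2p)}\ge(1-A^a)/(2p)$. Hence $-y(\log S_r)'(y)\ge\kappa(1-A^a)$ almost everywhere on $[q/2,2q]$. Integration gives (14). □

**Proof of Theorem 2** Here $A\le\delta\le s$. When $1<r<p$, we have $\ell_n\le1$ and
$$s\ell_n^{1/D}=A\ell_n^{1-p},\qquad s^{1-\theta}A^\theta=A\ell_n^{r-p},\qquad A^{r/p}=A\Delta^{r-p}.\tag{15}$$

*Lower bound.* If $u\le u_*/C_0$, then $w$ is unavoidable by Lemma 8. Otherwise $w\asymp A$, and we use Lemma 6 with $\ell=1$ and $b=A$ when $r>1$, or Lemma 7 when $r=1$.

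It remains to treat $\pi$. For $r=1$, Lemma 7 shows that $\Delta$ is unavoidable. For $1<r<p$, take $\ell=\max(\ell_n,\Delta)$ and $b=A\ell^{1-p}$. Then $b\le\ell$ because $\ell\ge\Delta$, and $b\le s\ell^{1/D}$ because $\ell\ge\ell_n$. By Lemma 6 and (15), $b\ell^a=\pi$ is unavoidable. Choosing for each $n$ the pair of laws with the larger separation proves (2) for $w+\pi$.

*The indirect estimator.* Let $v=w+A^{\min(1,r/p)}$. Lemmas 2(iii) and 4 give
$$\log\frac{\check S(y_+)}{S_r(q)}=-\xi Tv+O_{\mathbb P}(v),\qquad\log\frac{\check S(y_-)}{S_r(q-)}=\xi Tv+O_{\mathbb P}(v).$$
By Lemma 3(i) and $nh_*^du_*=\delta^{-2}$,
$$\hat N(y_\pm)/N_r(y_\pm)=1+O_{\mathbb P}(\delta).\tag{16}$$
Since $N_r$ is nondecreasing, (13) holds with probability arbitrarily close to 1 for large $T$. Thus
$$\check q/q-1=O_{\mathbb P}\big(w+A^{\min(1,r/p)}\big).\tag{17}$$
This is $O_{\mathbb P}(w+\pi)$ in every case assigned to $\check q$.

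*The spliced estimator.* Now $1<r<p$ and $w\le\Delta^r$, and (15) shows that $\ell:=\ell_n\ge\Delta$. Let $v=w+A\ell^{r-p}$. Since $r>1$, we have $v\le2\Delta^r=o(\ell)$, and (17) gives $\check q/q-1=o_{\mathbb P}(\ell)$.

Fix $y\in\{y_-,y_+\}$ and put $\nu=y/\check q$. With probability tending to 1, $|\nu-1|\le\ell/20$. On this event,
$$W(yt)=\chi\Big(\frac{t-1}\ell\Big),\qquad\text{where }\chi(z)=\chi_0\Big(\nu z+\frac{\nu-1}\ell\Big),$$
and $\chi$ is a cut-off with uniformly bounded $C^m$ norm.

Condition on the first two parts of the sample. We have $b=s\ell^{1/D}=A\ell^{1-p}\le\Delta$ and $h_n=b/\lambda$. By Lemma 3(iii), the first term of (4) equals
$$\mathbb Ef_\ell(Y/y)+O_{\mathbb P}(uA\ell^{r-p}).$$

The second term of (4) is $\hat cy^{-\hat\xi}I(\hat\xi)$, where
$$I(\zeta)=\int\big((t-1)_+^a-f_\ell(t)\big)\zeta t^{-\zeta-1}dt.$$
Both $I$ and $I'$ are uniformly bounded on $[1/\gamma_+,1/\gamma_-]$, since $a<1/\gamma_+$. By Lemma 4 and then Lemma 2(ii), this term equals
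$$cy^{-\xi}I(\xi)+O_{\mathbb P}(uw)=S_r(y)-\mathbb Ef_\ell(Y/y)+O_{\mathbb P}(uv).$$

Adding the two terms gives $\tilde S(y)/S_r(y)=1+O_{\mathbb P}(v)$. Finally, the definition of $S_r$ implies $S_r(ze^t)\le e^{-at}S_r(z)$ for $t\ge0$. Since $a>0$ is fixed, this inequality and (16) give (13) with probability arbitrarily close to 1 for large $T$. □

**Proof of Theorem 3** Combine the first assertions of Lemmas 4 and 8. □

**Proof of Corollary 1** (i) Since $nh_*^du_*=\delta^{-2}$, the condition on the level means $u=O(u_*^{1+2|\rho|})$. Then $\pi=O(\delta^{(1+2|\rho|)/p})$, which proves sufficiency. At $u=u_*^{1+2|\rho|}$ we have $\pi=\delta^{(1+2|\rho|)/p}$ and $w\asymp\delta\log n$, which proves necessity.

(ii) Compare $\pi=n^{-|\rho|/p}$ with $w\asymp\delta\log n$.

(iii) Put $\sigma=(1-\theta)/D-|\rho|\theta$. The stated inequality is equivalent to $\sigma\le0$, and
$$s^{1-\theta}A^\theta=\delta\Big(\frac{u_*}u\Big)^{\sigma}\Big(1+\frac{\log(u_*/u)}{\log(1/u_*)}\Big)^{(1-\theta)d/D}.$$
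If $\sigma\le0$, this is at most $w$ for large $n$. If $\sigma>0$, take $u=u_*^t$ with $1<t<p/r$. Both terms in the minimum defining $\pi$ then exceed $w$ by a power of $n$. □

## References

1. Boucheron, S., and Thomas, M. Tail index estimation, concentration and adaptivity. *Electronic Journal of Statistics 9* (2015), 2751–2792.
2. Carpentier, A., and Kim, A. K. H. Adaptive and minimax optimal estimation of the tail coefficient. *Statistica Sinica 25* (2015), 1133–1144.
3. Chen, Z. Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statistics & Probability Letters 29* (1996), 107–115.
4. Daouia, A., Gardes, L., Girard, S., and Lekina, A. Kernel estimators of extreme level curves. *TEST 20* (2011), 311–333.
5. Daouia, A., Girard, S., and Stupfler, G. Extreme M-quantiles as risk measures: from $L^1$ to $L^p$ optimization. *Bernoulli 25* (2019), 264–309.
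6. Daouia, A., Stupfler, G., and Usseglio-Carleve, A. Inference for extremal regression with dependent heavy-tailed data. *Annals of Statistics 51* (2023), 2040–2066.
7. Drees, H. Optimal rates of convergence for estimates of the extreme value index. *Annals of Statistics 26* (1998), 434–448.
8. Ganelius, T. H. *Tauberian Remainder Theorems*. Lecture Notes in Mathematics 232, Springer, 1971.
9. Girard, S., Stupfler, G., and Usseglio-Carleve, A. Extreme $L^p$-quantile kernel regression. In *Advances in Contemporary Statistics and Econometrics*, Springer, 2021, 197–219.
10. Girard, S., Stupfler, G., and Usseglio-Carleve, A. Nonparametric extreme conditional expectile estimation. *Scandinavian Journal of Statistics 49* (2022), 78–115.
11. Hall, P., and Welsh, A. H. Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics 12* (1984), 1079–1084.
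12. Matsui, M., Mikosch, T., and Tafakori, L. Estimation of the tail index for lattice-valued sequences. *Extremes 16* (2013), 429–455.
13. Novak, S. Y. Lower bounds to the accuracy of inference on heavy tails. *Bernoulli 20* (2014), 979–989.
14. Peng, L. Estimating the mean of a heavy tailed distribution. *Statistics & Probability Letters 52* (2001), 255–264.
15. Riesz, M. Sur un théorème de la moyenne et ses applications. *Acta Scientiarum Mathematicarum (Szeged) 1* (1923), 114–126.
16. Stupfler, G., and Usseglio-Carleve, A. Composite bias-reduced $L^p$-quantile-based estimators of extreme quantiles and expectiles. *Canadian Journal of Statistics 51* (2023), 704–742.
17. Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
18. Weissman, I. Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association 73* (1978), 812–815.
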